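# Newsvendor under Misspecification: The Limits of Price Reversal

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Liu, Chen, Wang, and Wang (2024) showed that a newsvendor who distrusts her mean-variance ambiguity set may order less at a higher price. We ask how far this reversal can go when the ambiguity set and the misspecification penalty are arbitrary but do not change with the price.

**Methodology/results:** We characterize the bounded order curves that some penalty can generate. At unit cost $c$ and prices up to $\bar p$, the order can fall from $x+\Delta$ to $x$ at most $(\bar p-c)x/(c\Delta)$ times, and the constant is exact. If orders stay below $Q$, the cuts made over $n$ price increases total $O(\log n)$. For the quadratic optimal-transport penalty with index $\alpha$ and $Q\ge\bar p/\alpha$, we construct one convex ambiguity set that attains our bound for every $n$, up to an absolute constant. On an interval of prices, its optimal order is unique, continuous, and nowhere monotone. With the same penalty and a suitable set, the order can follow any continuous function of $\alpha$ on a compact interval, above an explicit floor. Finally, when the ambiguity set is unobserved, the orders of a mean-variance newsvendor identify her index exactly up to the interval $[\alpha\mu^2/(\mu^2+\sigma^2),\alpha]$.

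**Managerial implications:** With bounded prices and orders, the total cut is zero under ambiguity alone and bounded under optimal-transport misspecification of a single distribution. It can be infinite when the two layers are combined. Misspecification aversion nevertheless has testable limits that require no knowledge of demand.

## 1. Introduction

A newsvendor who knows the demand distribution orders its critical fractile, so she orders more when the selling price rises. This *law of supply* survives ambiguity. It holds in the mean-variance model of Scarf (1958), and for the worst-case expected profit over any fixed set of distributions.

Liu et al. (2024) add a second layer of uncertainty. Their newsvendor suspects that the true distribution lies outside her mean-variance ambiguity set. She therefore considers every distribution and charges it a penalty proportional to its optimal-transport cost from the set. Their closed-form solution increases in the penalty index and eventually *decreases* in the price. This price reversal is their leading evidence that the two layers have different operational effects.

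The closed form describes one ambiguity set and one penalty, so it leaves the extent of the effect open. Can the order fall arbitrarily far? Can it recover and fall again, and how often? If every pattern were possible, misspecification aversion would predict nothing about the response to price. We show that it obeys a weaker law of supply, and we determine how much reversal that law permits.

### 1.1. Summary of Main Contributions

**A generalized law of supply.** We give necessary and sufficient conditions for a bounded curve to be optimal under some penalty (Theorem 1). They imply that the order plus a shadow penalty increases in price. The growth of this sum controls the distance between the order curve and its chords (Proposition 2).

**Sharp limits on price reversal.** We bound, with an exact constant, the number of times that the order can fall through a band (Theorem 2). For bounded prices and orders, the total cut over $n$ price increases grows at most logarithmically in $n$ (Theorem 3). Our main construction matches this bound in all parameters, up to an absolute constant, when the order cap is at least $\bar p/\alpha$ (Theorem 4). It uses the penalty of Liu et al. (2024) and a convex subset of a mean-variance set.

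**Limits on the role of the index.** Monotonicity of the order in $\alpha$ does not extend to general ambiguity sets (Theorem 5). We also find all indices that can reproduce the orders of the mean-variance model at every price and cost (Theorem 6).

### 1.2. Related Works

**Newsvendor comparative statics.** Eeckhoudt et al. (1995) study the effects of prices and costs on a risk-averse newsvendor, and Wang et al. (2009) show that she may order less at a higher price. Liu et al. (2024) obtain a reversal from misspecification aversion. We use their distributional transform and their closed form.

**Misspecification and revealed preference.** Our general criterion is a variational preference (Maccheroni et al. 2006) with linear utility. Cerreia-Vioglio et al. (2025) develop its interpretation as misspecification aversion. Theorem 1 follows the supporting-hyperplane method of Afriat (1967) and Varian (1984); see Polisson et al. (2020) for tests of choice under uncertainty. Ambiguity sets can be recovered from complete preferences (Ghirardato and Marinacci 2002, Andrews et al. 2026), whereas we observe only orders.

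**Generalized Zygmund functions.** In work on quasiconformal mappings, Kovalev and Onninen (2009, 2012) study functions whose second differences are bounded by a measure. They show that such functions miss bounded variation by at most a logarithmic correction, and that this is essentially sharp even for doubling measures. That phenomenon underlies our logarithm, and Lemma EC.4 is a variant of their sharpness result. We prove the form that we need with the $L\log L$ argument of Stein (1969).

### 1.3. Research Gaps

The newsvendor studies above establish reversals in particular models. To our knowledge, no earlier result bounds reversals over all penalties or shows that an optimal-transport newsvendor can be nowhere monotone in price. The function-theoretic results do not settle these questions. One must first find the restrictions that optimal ordering imposes, and then realize the extremal curves with nonnegative demands and the prescribed penalty.

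### 1.4. Notation

We write $\mathcal P$ for the probability distributions on $\mathbb R_+$, $\delta_v$ for the point mass at $v$, and $x^+=\max\{x,0\}$. "Increasing" means nondecreasing. An *absolute* constant depends on no parameter of the model.

## 2. Model

Let $c>0$ be the unit cost, $p>c$ the price, and $\kappa=1-c/p$ the margin. A *penalty* is a function $C:\mathcal P\to[0,\infty]$ with $\inf C=0$, which does not depend on $p$ or $c$. The newsvendor solves

$$
\Pi(p,c)=\max_{q\ge0}\{V(p,q)-cq\},\qquad V(p,q)=\inf_{F\in\mathcal P}\big\{p\,\mathbb E_F[\min\{\tilde v,q\}]+C(F)\big\}. \tag{Penalty}
$$

The function $V(p,\cdot)$ is concave and increasing, lies between $0$ and $pq$, and is $o(q)$ as $q\to\infty$. Hence an optimal order exists. An *order curve* selects an optimal order at each price in some set, with $c$ fixed.

Let $\mathcal A\subseteq\mathcal P$ be nonempty. The **Ambiguity** model takes $C=0$ on $\mathcal A$ and $C=\infty$ elsewhere. The **Misspecification** model takes

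$$
C(F)=\alpha\inf_{G\in\mathcal A}d_{\rm OT}(F,G),\qquad 0<\alpha<\infty,
$$

where $d_{\rm OT}$ is the optimal-transport cost for squared distance. The adversary can move each demand realization separately. Thus the distributional transform of Liu et al. (2024, Theorem 1) holds for every $\mathcal A$:

$$
V(p,q)=\inf_{G\in\mathcal A}\mathbb E_G\big[\min\{h_p^\alpha(\tilde v),pq\}\big], \tag{1}
$$

where

$$
h_p^\alpha(v)=\min_{z\ge0}\{pz+\alpha(z-v)^2\}=
\begin{cases}\alpha v^2,& v\le p/(2\alpha),\\ pv-p^2/(4\alpha),& v\ge p/(2\alpha).\end{cases}
$$

Replacing $\mathcal A$ by its convex hull does not change (1).

Let $\mathcal M(\mu,\sigma)$ contain all distributions in $\mathcal P$ with mean $\mu>0$ and standard deviation $\sigma>0$. We call an ambiguity set *regular* if it is a convex subset of some $\mathcal M(\mu,\sigma)$. Put

$$
\rho=\frac{\mu^2}{\mu^2+\sigma^2},\qquad v_-=\mu-\sigma\sqrt{\frac{1-\kappa}{\kappa}},\qquad v_+=\mu+\sigma\sqrt{\frac{\kappa}{1-\kappa}}.
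$$

For $\mathcal A=\mathcal M(\mu,\sigma)$ and $\kappa\ge1-\rho$, Liu et al. (2024, Theorem 2 and the proof of Theorem 3) obtain

$$
\Pi=\kappa h_p^\alpha(v_-),\qquad
q=\begin{cases}(v_-+v_+)/2-p/(4\alpha),& p\le2\alpha v_-,\\ \alpha v_-v_+/p,& p>2\alpha v_-.\end{cases} \tag{2}
$$

Both quantities are zero when $\kappa<1-\rho$.

Throughout, $\bar p>c$ is a price cap and $\bar\kappa=1-c/\bar p$. For prices $c<p_0<\dots<p_n\le\bar p$, the *total cut* is

$$
R=\sum_{i=1}^n\big(q(p_{i-1})-q(p_i)\big)^+.
$$

If the orders are at most $Q$, then trivially $R\le nQ$. In the familiar models, $R$ is bounded independently of $n$.

**Proposition 1 (Benchmarks).** *Suppose that the orders are at most $Q$.*

1. *Under Ambiguity, $R=0$.*
2. *Under Misspecification, $R\le Q\ln(\bar p/c)$ if $\mathcal A$ is a singleton, if the orders are given by (2), or if $q(p_i)\le p_i/(4\alpha)$ for all $i$.*

All proofs are in the e-companion.

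## 3. Order Curves via a Generalized Law of Supply

Since $c$ is fixed, we may index prices by their margins. We write $t,r,u$ for margins and $q(t)$ for the order at price $c/(1-t)$.

**Theorem 1 (Characterization).** *Let $T\subseteq(0,1)$. A bounded function $q:T\to\mathbb R_+$ is an order curve for some penalty if and only if there are functions $P,k:T\to\mathbb R$ such that, for all $t,u\in T$,*

$$
P(u)\le P(t)+(u-t)\big(q(u)-k(t)\big), \tag{3}
$$

$$
0\le(1-t)k(t)\le P(t)\le t\,q(t). \tag{4}
$$

*For an order curve of Misspecification, one can also require $k(t)\le p(p-c)/(4\alpha c)$, where $p=c/(1-t)$.*

Here $P$ is the optimal value divided by the price. When the problem has a saddle point, $ck$ can be taken to be the penalty charged to its worst-case distribution. We therefore call $k$ the *shadow penalty*. For finitely many observed orders, (3) and (4) form a linear feasibility test.

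At prices up to $\bar p$, Theorem 1 gives $0\le k(t)\le K(q(t))$, where

$$
K(x)=\frac{\bar p-c}{c}\cdot\begin{cases}x&\text{under a general penalty},\\ \min\{x,\bar p/(4\alpha)\}&\text{under Misspecification}.\end{cases} \tag{5}
$$

**Proposition 2 (Generalized Law of Supply).** *If (3) holds, then $b=q+k$ is increasing. Moreover, for $t<r<u$ in $T$,*

$$
\left|q(r)-\frac{u-r}{u-t}\,q(t)-\frac{r-t}{u-t}\,q(u)\right|\le b(u)-b(t). \tag{6}
$$

Thus the order can fall only when the shadow penalty rises. By (6), a fall followed by a recovery also uses up part of the limited range of $b$. These two facts drive our upper bounds.

## 4. Sensitivity to Price

### 4.1. Number of Reversals

An order curve *falls $N$ times through* $[x,x+\Delta]$ if there are $2N$ strictly increasing prices in $(c,\bar p]$ at which the orders are alternately at least $x+\Delta$ and at most $x$, starting with the former.

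**Theorem 2 (Crossing Inequality).** *Let $x\ge0$, $\Delta>0$, and $N\ge1$.*

1. *If an order curve falls $N$ times through $[x,x+\Delta]$, then $N\Delta\le K(x)$.*
2. *If $N\Delta<(\bar p-c)x/c$, some penalty produces $N$ such falls.*
3. *If $N\Delta<\bar p(\bar p-c)/(4\alpha c)$, then for every sufficiently large $x$, Misspecification with some regular ambiguity set produces $N$ such falls.*

*In parts 2 and 3, the optimal orders at the prices concerned are unique.*

Both constants in (5) are therefore exact. For example, suppose that prices never exceed twice the cost. A misspecification-averse newsvendor can cut her order from 110 units to 100 on nine separate occasions as the price rises, but no penalty can explain eleven.

Taking $N=1$ gives a simple test on two observations:

$$
p'\,q(p')\ge c\,q(p)\qquad\text{whenever }p'>p.
$$

That is, the retail value of the new order must cover the purchase cost of the old one.

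### 4.2. Total Size of Reversals

Theorem 2 treats one band at a time. Reversals of different sizes can accumulate, and the following quantity describes by how much. For $Q,K>0$, let

$$
\Lambda_n(Q,K)=(Q+K)\log_2\left(1+\frac{n\min\{Q,K\}}{Q+K}\right).
$$

**Theorem 3 (Logarithmic Upper Bound).** *Consider any penalty and any prices $c<p_0<\dots<p_n\le\bar p$. If the selected optimal orders are at most $Q>0$, then*

$$
R\le2\Lambda_n(Q,K(Q)).
$$

Our main result shows that this bound cannot be improved beyond a constant factor.

**Theorem 4 (Matching Example).** *There is an absolute constant $\gamma>0$ with the following property. For all $\bar p>c>0$, $\alpha>0$, and $Q\ge\bar p/\alpha$, there is a regular ambiguity set for which Misspecification satisfies the following on $I=[\bar p/(1+\bar\kappa/100),\bar p]$.*

1. *The optimal order is unique, continuous in price, and at most $Q$.*
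2. *It has infinite variation on every nondegenerate subinterval of $I$, and so is monotone on none.*
3. *For every $n\ge1$, there are prices $p_0<\dots<p_n$ in $I$ with*

$$
R\ge\gamma\,\Lambda_n(Q,K(Q)).
$$

Each distribution that generates this set has a low demand, a moderate demand, and a high-demand part. The adversary moves the low demand to zero at a cost that does not depend on price, while the contributions of the other parts do depend on price. The worst case therefore switches between distributions as the price rises. We arrange these switches to occur at every scale.

We draw three implications.

First, optimal transport is as permissive as any penalty, up to a constant. Taking $\alpha=\bar p/Q$ makes the two values of $K(Q)$ in (5) differ by a factor of four. Since $\Lambda_n$ is increasing and positively homogeneous, Theorem 3 is also sharp for general penalties, for every $Q$. For large $n$, the largest total cut has order $(\bar p/c)\,Q\log n$.

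Second, the two layers interact. By Proposition 1, neither ambiguity alone nor optimal-transport misspecification of one distribution can produce an unbounded total cut. The same proposition shows that some lower bound on $Q$ is needed in Theorem 4.

Third, weak aversion postpones the effect but does not remove it. With $c$ and $\bar p$ fixed and $\alpha Q\ge\bar p$, the largest total cut has order

$$
Q\log\left(1+\frac{n}{\alpha Q}\right).
$$

This tends to zero as $\alpha\to\infty$ for each $n$, and diverges as $n\to\infty$ for each finite $\alpha$.

Theorem 4 is a worst-case statement. Its ambiguity set is built for the purpose, and our constant $\gamma$ is very small.

## 5. Extensions

### 5.1. Sensitivity to the Index

In (2), a newsvendor who trusts her ambiguity set more always orders more. No such rule holds for all regular sets.

**Theorem 5 (Arbitrary Response to the Index).** *Fix $p>c>0$ and $0<\alpha_0<\alpha_1<\infty$. For every continuous $f:[\alpha_0,\alpha_1]\to(p/\alpha_0,\infty)$, there is a regular ambiguity set for which $f(\alpha)$ is the unique optimal order of Misspecification at every $\alpha\in[\alpha_0,\alpha_1]$.*

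Hence, even with bounded orders, the largest total cut over $n$ increases in $\alpha$ grows linearly in $n$. The logarithmic restriction is a property of price changes.

The theorem also applies to market size, because

$$
h_p^\alpha(zv)=z\,h_p^{z\alpha}(v)\qquad(z>0). \tag{7}
$$

Multiplying all demands by $z$ changes the order to $zf(z\alpha)$, provided that $z\alpha\in[\alpha_0,\alpha_1]$. A proportionally larger market can therefore lead to a smaller order.

### 5.2. Identification of the Index

Suppose that an analyst observes orders but not the ambiguity set. Call two Misspecification models *observationally equivalent* if they have the same optimal orders at every $p>c>0$.

**Theorem 6 (Identified Set).** *Let $\mu,\sigma,\alpha,\alpha'>0$. Some model with index $\alpha'$ is observationally equivalent to the model with set $\mathcal M(\mu,\sigma)$ and index $\alpha$ if and only if*

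$$
\frac{\mu^2}{\mu^2+\sigma^2}\,\alpha\le\alpha'\le\alpha.
$$

Complete ordering data thus separate the two layers only in part. When the standard deviation equals the mean, the index remains undetermined within a factor of exactly two.

### 5.3. Multiple Products

Consider $M$ products with costs $c_i>0$ and prices $zp_i$, where $p_i>0$ is fixed and $z$ is a common price level. Profits add across products, and the penalty is any normalized penalty on joint demand distributions.

**Proposition 3 (Multiple Products).** *Let $\boldsymbol q(z)$ be optimal at level $z$. Over levels $0<z_0<\dots<z_n$, the total cut in spending $\sum_i c_iq_i(z)$ is at most*

$$
(1+\lceil\log_2n\rceil)\sum_{i=1}^M z_np_i\,q_i(z_n).
$$

## 6. Conclusion

Misspecification aversion weakens the law of supply by a limited amount. The number of falls through a band obeys a bound with an exact constant. With bounded prices and orders, the total cut grows at most logarithmically. When the order cap is at least $\bar p/\alpha$, the optimal-transport model attains that growth. Two questions remain open.

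**The leading constant.** Theorems 3 and 4 do not determine the exact coefficient of $\log n$.

**Sets with few constraints.** We place no limit on the number of constraints that describe our examples. It would be useful to know how many reversals a fixed number of moment constraints permits.

---

# E-Companion

## EC.1. Technical Lemmas

**Lemma EC.1 (Tilting).** *Let $T$ be a compact interval, $f:T\to\mathbb R$ continuous, and $\eta>0$. Suppose that functions $P$ and $\ell_t$ satisfy*

$$
\ell_t(t,x)=P(t),\qquad \ell_t(u,f(u))\ge P(u)+\eta(u-t)^2
$$

*for all $t,u\in T$ and $x\in\mathbb R$. For every $\varepsilon>0$, there is a family of functions $\ell_t(u,x)+e_0+e_1x$ with $|e_0|,|e_1|\le\varepsilon$, in which every $t$ occurs, whose infimum has the unique maximizer $x=f(u)$ for each $u\in T$.*

**Proof.** For each $r\in(0,1]$, choose $d>0$ such that $|u-t|\le d$ implies $|f(u)-f(t)|\le r$. Then choose $e>0$ with $e(\max f-\min f)\le\eta d^2$ and $e(1+\max|f|)\le\varepsilon$. For every $t$ and both signs, include

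$$
\ell_t(u,x)+e\big(r\pm(x-f(t))\big).
$$

At $x=f(u)$, each of these functions is at least $P(u)$. Indeed, the added term is nonnegative if $|u-t|\le d$, and it is at least $-\eta d^2$ otherwise. At $x\ne f(u)$, take $t=u$ and $r<|x-f(u)|$. One of the two signs gives a value below $P(u)$. $\square$

**Lemma EC.2 (Three-Part Distributions).** *Let $0<w<\tau<1$ and $0\le v_1\le p/(2\alpha)\le v_2\le x\le Q$. Suppose that $G$ puts mass $\tau-w$ at $v_1$, mass $w$ at $v_2$, and mass $1-\tau$ on $[2Q,\infty)$. Then*

$$
\frac{\mathbb E_G[\min\{h_p^\alpha(\tilde v),px\}]-cx}{p}
=(\tau-w)\frac{\alpha v_1^2}{p}+wv_2+(\kappa-\tau)x-\frac{wp}{4\alpha}. \tag{EC.1}
$$

*In any family of such distributions with a common $Q$ and with $\tau$ bounded away from one, the upper parts can be chosen so that the convex hull is regular.*

**Proof.** On the three parts, $\min\{h_p^\alpha/p,x\}$ equals $\alpha v_1^2/p$, $v_2-p/(4\alpha)$, and $x$, respectively. This gives (EC.1).

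First make each upper part a single atom, placed so that the overall mean is $3Q$. This atom lies in $[3Q,3Q/(1-\tau)]$, so the variances have a common finite bound $\sigma^2$. Splitting the atom into one at $2Q$ and one further right, while preserving its mean, adds any desired amount of variance. We can thus give every member variance $\sigma^2$. Mixtures preserve both moments. $\square$

**Lemma EC.3 (Realization).** *Let $T\subset(0,1)$ be a compact interval of margins, with corresponding prices $[p_-,p_+]$. Let $q,k\ge0$ and $P$ be continuous on $T$. Suppose that for some $\eta>0$ and all $t,u\in T$,*

$$
P(u)+\eta(u-t)^2\le P(t)+(u-t)\big(q(u)-k(t)\big). \tag{EC.2}
$$

*Put $a(t)=P(t)-(1-t)k(t)$.*

1. *If $\min k=0$ and $0<a(t)<t\min q$ on $T$, then $q$ is the unique order curve on $T$ for some penalty.*
2. *Suppose that some $w>0$ satisfies, for all $t\in T$,*

$$
ck(t)<(t-w)\frac{p_-^2}{4\alpha},\qquad \frac{p_+}{2\alpha}<\frac{a(t)}w<\min q.
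$$

*Then $q$ is the unique order curve on $T$ of Misspecification with some regular set.*

**Proof.** Apply Lemma EC.1 with $f=q$ and $\ell_t(u,x)=P(t)+(u-t)(x-k(t))$. The resulting functions have the form

$$
a'+(1-u)k(t)+(u-\tau)x,\qquad |a'-a(t)|\le\varepsilon,\quad|\tau-t|\le\varepsilon. \tag{EC.3}
$$

For small $\varepsilon$, compactness keeps $\tau$ in a compact subset of $(0,1)$. It also keeps the strict hypotheses true, with uniform slack, when $(\tau,a')$ replaces $(t,a(t))$. Fix $Q>\max q$.

For part 1, give the distribution $\tau\delta_{a'/\tau}+(1-\tau)\delta_Q$ the penalty $ck(t)$. Use the infimum if a distribution occurs more than once, and give all other distributions infinite penalty. Since $\min k=0$, we have $\inf C=0$.

For part 2, use Lemma EC.2 with $v_1=\sqrt{ck(t)/(\alpha(\tau-w))}$ and $v_2=a'/w$. At margin $u$, the expression (EC.1) equals (EC.3) minus $wp/(4\alpha)$.

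In either case, there is an interval of orders $x$, containing the range of $q$ in its interior, on which the objective divided by $p$ equals the infimum of (EC.3) up to a term independent of $x$. Its unique maximizer there is $q(u)$. By concavity, $q(u)$ is the unique maximizer on $\mathbb R_+$. $\square$

**Lemma EC.4 (A Rough Function).** *There are absolute constants $\gamma_0>0$ and $j_0$, and continuous functions $g,m$ on $\mathbb R_+$, with the following properties. The function $g$ is increasing, with $g(0)=0$ and $g(x+1)=g(x)+1$. The function $m$ has period one and $|m|\le1$. Moreover:*

1. *For $x<y$, with bars denoting averages over $[x,y]$,*

$$
|2\bar m-m(x)-m(y)|+\frac{y-x}4\le\min\{\bar g-g(x),\,g(y)-\bar g\}.
$$

2. *For $j\ge j_0$, the variation of $m$ along $\{0,3^{-j},\dots,1\}$ is at least $\gamma_0j$.*
3. *The function $m$ has infinite variation on every nondegenerate interval.*

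**Proof.** Call $[l3^{-i},(l+1)3^{-i}]$, for integers $i,l\ge0$, an interval of level $i$. Define a nonatomic measure $\beta$ by giving mass one to each interval of level zero and dividing the mass of each interval among its thirds in the proportions $\frac14,\frac12,\frac14$. Adjacent intervals of the same level have masses within a factor of two. Indeed, either they are siblings or their ratio equals that of their parents. Set $g(x)=(\beta([0,x])+x)/2$.

Let $\psi(x)=x^2(1-x)^2$ on $[0,1]$ and $\psi=0$ elsewhere. Then $\psi$ is continuously differentiable, $0\le\psi\le1/16$, and $\psi'$ is 2-Lipschitz. Let $\psi_I$ be $\psi$ composed with the increasing affine map from $I$ onto $[0,1]$. Choose independent uniform signs $\epsilon_I$ for $I\subseteq[0,1]$, and extend them periodically. Put

$$
f_i=\sum_{I\text{ of level }i}\epsilon_I\beta(I)\psi_I,\qquad f=\sum_{i\ge0}f_i,\qquad m=\frac f{20000}.
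$$

The series converges uniformly because $|f_i|\le2^{-i}/16$.

*Step 1: Property 1 holds for all signs.* Let $j\ge0$ be the least integer with $4\cdot3^{-j}\le y-x$. Let $J$ be an interval of level $j$ that contains the midpoint of $[x,y]$. It lies in the middle half of $[x,y]$, so

$$
\min\{\bar g-g(x),\,g(y)-\bar g\}\ge\frac{\beta(J)}8+\frac{y-x}4. \tag{EC.4}
$$

Every interval of level $j$ that meets $[x,y]$ has mass at most $64\beta(J)$. This is immediate if $j=0$. If $j\ge1$, then $y-x<12\cdot3^{-j}$, so the interval is at most six positions from $J$. Consequently, an interval of level $i$ that meets $[x,y]$ has mass at most $64\cdot4^{j-i}\beta(J)$ if $i<j$, and at most $64\cdot2^{j-i}\beta(J)$ if $i\ge j$.

Write $E_i=|2\bar f_i-f_i(x)-f_i(y)|$. For $i<j$, the error bound for the trapezoidal rule gives

$$
E_i\le\frac{(y-x)^2}6\operatorname*{ess\,sup}_{[x,y]}|f_i''|\le3072\,(4/9)^{j-i}\beta(J).
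$$

For $i\ge j$, we have $E_i\le4\sup_{[x,y]}|f_i|\le16\cdot2^{j-i}\beta(J)$. Thus $\sum_iE_i\le2500\beta(J)$. Dividing by $20000$ and using (EC.4) proves property 1.

*Step 2: Expected variation.* Fix $j\ge2$, and let $X_j$ be the variation of $f$ along $\{0,3^{-j},\dots,1\}$. For $I\subseteq[0,1]$, let $Z_I=\beta(I)/|I|$, and let $I^*$ be the second of the nine equal parts of $I$. Define

$$
Y=\max_{I\text{ of level at most }j-2}Z_I\mathbf 1_{I^*}.
$$

The increment of $f$ over an interval $J$ of level $j$ is a sum with independent signs. Its expected absolute value is at least the absolute value of any one coefficient. Since $\psi'\ge1/7$ on $[1/9,2/9]$, the coefficient of $\epsilon_I$ is at least $Z_I|J|/7$ when $J\subseteq I^*$. Hence $\mathbb E[X_j]\ge\frac17\int_0^1Y$.

Let $Z$ equal $Z_I$ on each interval $I$ of level $j-2$. For $z\ge1$, consider the maximal intervals of level at most $j-2$ with $Z_I>z$. They have disjoint interiors and cover $\{Z>z\}$. Each has a parent of density at most $z$, so $Z_I\le3z/2$. Summing over these intervals gives

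$$
|\{Y>z\}|\ge\frac19\sum_I|I|\ge\frac2{27z}\,\beta(\{Z>z\}).
$$

Under $\beta$, each subdivision multiplies the density by $3/2$ or $3/4$ with equal probability. Integrating over $z\ge1$ therefore yields

$$
\mathbb E[X_j]\ge\frac2{189}\int_0^1\ln Z\,{\rm d}\beta=\frac{j-2}{189}\ln\frac98.
$$

*Step 3: Fixing the signs.* Flipping $\epsilon_I$ changes $X_j$ by at most $\beta(I)/4$. By the Efron–Stein inequality,

$$
\operatorname{Var}(X_j)\le\sum_{I\subseteq[0,1]}\beta(I)^2=\sum_{i\ge0}(3/8)^i<2.
$$

Chebyshev's inequality and the Borel–Cantelli lemma show that, almost surely, $X_j\ge\mathbb E[X_j]/2$ for all large $j$.

On any interval $I$ of any level, $f$ is a polynomial plus a rescaled copy of a function with the same law as $f|_{[0,1]}$. So $f$ almost surely has infinite variation on all of these countably many intervals. Fixing one choice of signs with both properties proves properties 2 and 3. $\square$

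## EC.2. Proofs

**Proof of Proposition 1.** Under Ambiguity, the objective divided by $p$ is $S(q)-(1-\kappa)q$, where $S$ does not depend on $p$. Adding the optimality inequalities at two margins gives $(\kappa'-\kappa)(q'-q)\ge0$.

For part 2, it suffices to show that $y=pq(p)$ increases in price. Each cut is then at most $Q(1-p_{i-1}/p_i)\le Q\ln(p_i/p_{i-1})$, and these bounds telescope.

For a singleton, (1) shows that $y$ is a $\kappa$-quantile of $h_p^\alpha(\tilde v)$. Here $h_p^\alpha$ increases in $p$ and $\kappa$ increases strictly. In (2), $y$ is continuous and increasing in each of $p$, $v_-$, and $v_+$, and the last two increase in $p$.

Finally, suppose that $q(p)\le p/(4\alpha)$ and $p'>p$. For every $z\le y$, both $\min\{h_p^\alpha(v),z\}$ and $\min\{h_{p'}^\alpha(v),z\}$ equal $\min\{\alpha v^2,z\}$. In the variable $z=\text{price}\times\text{order}$, the two objectives on $[0,y]$ thus differ only in their cost coefficients $c/p>c/p'$. So no $z<y$ is optimal at $p'$. $\square$

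**Proof of Theorem 1.** *Step 1: Necessity.* For $s>0$ and $x\ge0$, let

$$
U(s,x)=\inf_F\{\mathbb E_F[\min\{\tilde v,x\}]+sC(F)/c\}.
$$

This function is jointly concave and equals $V(p,x)/p$ at $s=c/p$. Set $P(t)=U(1-t,q(t))-(1-t)q(t)$. Since $U(s,x)\le x$, we have $P(t)\le tq(t)$.

For fixed $t$, the function

$$
\phi(s)=\sup_{x\ge0}\{U(s,x)-(1-t)x\}
$$

is finite, concave, increasing, and nonnegative, and $\phi(1-t)=P(t)$. Let $k(t)\ge0$ be a supergradient at $1-t$, so that

$$
\phi(s)\le P(t)+k(t)\big(s-(1-t)\big). \tag{EC.5}
$$

Letting $s\downarrow0$ completes (4). Also $P(u)\le\phi(1-u)+(u-t)q(u)$, and (EC.5) then gives (3).

*Step 2: The bound under Misspecification.* If $q(t)=0$, then $k(t)=0$ by (4). Otherwise take $p'>p$ so close to $p$ that $D=(p'-p)/(4\alpha)\le q(t)$. The derivative of $h_p^\alpha(v)/p$ in $p$ is at least $-1/(4\alpha)$. Hence (1) gives

$$
U(c/p',q(t)-D)\ge U(c/p,q(t))-D,
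$$

and so $\phi(c/p')\ge P(t)-tD$. Comparing with (EC.5) gives $k(t)\le tpp'/(4\alpha c)$. Now let $p'\downarrow p$.

*Step 3: Sufficiency.* Choose $Q>\sup q$, and put $a(t)=P(t)-(1-t)k(t)\in[0,tq(t)]$. Give

$$
F_t=t\delta_{a(t)/t}+(1-t)\delta_Q
$$

the penalty $ck(t)$. Give $\delta_Q$ penalty zero and all other distributions infinite penalty.

At margin $u$, the distribution $F_u$ bounds the objective divided by $p$ above by $P(u)$, for every order. At the order $q(u)$, the distribution $\delta_Q$ yields $uq(u)\ge P(u)$, and each $F_t$ yields at least

$$
\min\big\{uq(u),\;P(t)+(u-t)(q(u)-k(t))\big\}\ge P(u).
$$

Thus $q(u)$ is optimal. $\square$

**Proof of Proposition 2.** For $t<u$, write

$$
\frac{P(u)-P(t)}{u-t}=q(t)+q(u)-b_{tu}.
$$

Applying (3) in both directions gives $b(t)\le b_{tu}\le b(u)$, so $b$ is increasing.

Let $\lambda=(r-t)/(u-t)$. The secant slope of $P$ on $[t,u]$ is the average of its slopes on $[t,r]$ and $[r,u]$, with weights $\lambda$ and $1-\lambda$. Therefore

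$$
q(r)-(1-\lambda)q(t)-\lambda q(u)=\lambda b_{tr}+(1-\lambda)b_{ru}-b_{tu}.
$$

All of $b_{tr},b_{ru},b_{tu}$ lie in $[b(t),b(u)]$, which proves (6). $\square$

**Proof of Theorem 2.** *Step 1: The upper bound.* Let $t_1<u_1<\dots<t_N<u_N$ be margins with $q(t_i)\ge x+\Delta$ and $q(u_i)\le x$. Apply Theorem 1 to these margins. Then $b(t_1)\ge x+\Delta$, and (6) gives $b(t_{i+1})-b(t_i)\ge\Delta$. Hence

$$
x+N\Delta\le b(t_N)\le b(u_N)\le x+K(x).
$$

*Step 2: A sawtooth.* Choose $k^*$ strictly between $N\Delta$ and the threshold in part 2 or part 3, as appropriate. Let $T=[\bar\kappa-\omega,\bar\kappa]$, with $\omega>0$ to be chosen small. Let $k$ increase linearly from $0$ to $k^*$ on $T$.

Let $q$ be continuous and piecewise linear, with $N$ falls from $x+\Delta$ to $x$ separated by $N-1$ rises. Since $N\Delta<k^*$, we can give each fall a length greater than $\omega\Delta/k^*$. All slopes of $b=q+k$ are then at least some $2\eta>0$.

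Put $P(t)=P_0+\int_{\bar\kappa}^t(q-k)$. Because $k$ is linear,

$$
P(t)+(u-t)(q(u)-k(t))-P(u)=\int_t^u\big(b(u)-b(r)\big)\,{\rm d}r\ge\eta(u-t)^2.
$$

So (EC.2) holds. Moreover, $P\to P_0$ uniformly as $\omega\downarrow0$.

*Step 3: Realization.* For part 2, the choice of $k^*$ allows us to take $(1-\bar\kappa)k^*<P_0<\bar\kappa x$. Lemma EC.3(1) then applies for small $\omega$.

For part 3, choose $w>0$ with $ck^*<(\bar\kappa-w)\bar p^2/(4\alpha)$, and set $P_0=w\bar p/\alpha+k^*$. Note that $P(t)-k^*\le a(t)\le P(t)$. For any $x>P_0/w$, Lemma EC.3(2) applies once $\omega$ is small. $\square$

**Proof of Theorem 3.** Write $K=K(Q)$, $A=\min\{Q,K\}$, and $B=Q+K$. By Theorem 1 and Proposition 2, $b$ increases within $[0,B]$. The cut between any two of the prices is at most $A$, since $q(t)-q(u)\le k(u)-k(t)\le K$ for $t<u$.

Fix an integer $j\ge0$. Keep only every $2^j$th price, starting with $p_0$, together with the last price. The total cut along this subsequence is at most $\lceil n/2^j\rceil A$. Restore the other prices in $j$ rounds of bisection.

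Inserting an order between two others raises the total cut by its distance from the interval that they span. By (6), this is at most the increase of $b$ between the two. Each round therefore adds at most $B$, and

$$
R\le\lceil n/2^j\rceil A+jB. \tag{EC.6}
$$

Let $z=nA/B$. If $z\le1$, take $j=0$ to obtain $R\le Bz\le B\log_2(1+z)$. Otherwise take $j=\lfloor\log_2z\rfloor$. Since $y\le1+\log_2y$ on $[1,2]$,

$$
R\le B(z/2^j+1+j)\le B\log_2(4z)\le2B\log_2(1+z).\qquad\square
$$

**Proof of Theorem 4.** Since $Q\ge\bar p/\alpha$, we have $K=K(Q)=\bar\kappa\bar p^2/(4\alpha c)$ and $(1-\bar\kappa)K\le\bar\kappa Q/4$. Let $A=\min\{Q,K\}$ and $B=Q+K$, and set

$$
\lambda=\frac A{40},\qquad L=\left\lfloor\frac BA\right\rfloor,\qquad\theta=\frac QB,\qquad\omega=\frac{\bar\kappa(1-\bar\kappa)}{100}.
$$

Then $B/80\le\lambda L\le B/40$. The margins in $T=[\bar\kappa-\omega,\bar\kappa]$ correspond to the prices in $I$.

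*Step 1: The curve.* Let $t\mapsto x_t$ be the increasing affine map from $T$ onto $[0,L]$. With $g$ and $m$ from Lemma EC.4, define

$$
\begin{aligned}
q(t)&=0.8\,Q+\lambda\big(\theta g(x_t)+m(x_t)\big),\\
k(t)&=0.05\,K+\lambda\big((1-\theta)g(x_t)-m(x_t)\big),\\
P(t)&=0.35\,\bar\kappa Q+\int_{\bar\kappa}^t(q-k).
\end{aligned}
$$

Then $0.775\,Q\le q\le0.85\,Q$ and $0\le k\le0.1\,K$.

For $t\ne u$, let bars denote averages between $x_t$ and $x_u$. Direct substitution gives

$$
\begin{aligned}
&P(t)+(u-t)(q(u)-k(t))-P(u)\\
&\quad=\lambda(u-t)\Big[\theta\big(g(x_u)-\bar g\big)+(1-\theta)\big(\bar g-g(x_t)\big)+m(x_t)+m(x_u)-2\bar m\Big].
\end{aligned}
$$

By Lemma EC.4(1), the bracket has the sign of $u-t$ and absolute value at least $|x_u-x_t|/4$. Thus (EC.2) holds with $\eta=\lambda L/(4\omega)$.

*Step 2: The ambiguity set.* We check Lemma EC.3(2) with $w=\bar\kappa/2$. On $T$, we have $t-w\ge0.49\,\bar\kappa$, and also $p_-^2\ge0.98\,\bar p^2$. Hence

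$$
(t-w)\frac{p_-^2}{4\alpha}\ge0.48\,cK>ck(t).
$$

Next, $|P(t)-0.35\,\bar\kappa Q|\le\omega\max\{Q,K\}\le0.01\,\bar\kappa Q$. Since $1-t\le1.01(1-\bar\kappa)$, we also have $0\le(1-t)k(t)\le0.03\,\bar\kappa Q$. It follows that

$$
\frac{\bar p}{2\alpha}\le0.5\,Q<0.62\,Q\le\frac{a(t)}w\le0.72\,Q<\min q.
$$

So $q$ is the unique order curve on $T$ for a regular set, which proves part 1. Since $g$ is increasing, Lemma EC.4(3) gives part 2.

*Step 3: The total cut.* Fix an integer $j_1\ge\max\{1,j_0,4/\gamma_0\}$, and let $H=3^{j_1}$. For integers $j\ge j_1$ and $1\le L'\le L$, take the margins for which $x_t$ runs through $\{0,3^{-j},\dots,L'\}$. Over whole periods, the falls of $m$ total half of its variation along the grid, while $g$ rises by one per period. These $L'3^j$ steps therefore have

$$
R\ge\lambda L'\left(\frac{\gamma_0j}2-1\right)\ge\frac{\lambda L'\gamma_0j}4\ge\lambda L'. \tag{EC.7}
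$$

Adding prices never reduces $R$, so it suffices to use at most $n$ steps.

*Scenario 1: $n\ge HL$.* Take $L'=L$ and $j=\lfloor\log_3(n/L)\rfloor$. Then $R\ge\gamma_0Bj/320$. Also $nA/B\le n/L<3^{j+1}$, so $\Lambda_n(Q,K)\le4Bj$.

*Scenario 2: $H\le n<HL$.* Take $L'=\lfloor n/H\rfloor$ and $j=j_1$. Then $R\ge nA/(80H)$.

*Scenario 3: $n<H$.* By (EC.7) with $L'=1$ and $j=j_1$, some single step has a cut of at least $\lambda/H\ge nA/(40H^2)$.

In the last two scenarios, use $\Lambda_n(Q,K)\le2nA$. Part 3 follows with $\gamma=\min\{\gamma_0/1280,\,1/(160H^2)\}$. $\square$

**Proof of Theorem 5.** Fix $Q>\max f$ and $w=\kappa/2$. Use Lemma EC.2 with

$$
w<\tau<\frac{1+\kappa}2,\qquad0<v_1<\frac p{2\alpha_1},\qquad\frac p{2\alpha_0}<v_2<\frac p{\alpha_0}.
$$

For $\alpha\in[\alpha_0,\alpha_1]$ and $x\in[p/\alpha_0,Q]$, the expression (EC.1) equals

$$
a+k\alpha+(\kappa-\tau)x-\frac{wp}{4\alpha},\qquad a=wv_2,\quad k=\frac{(\tau-w)v_1^2}p.
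$$

The last term is common to all these distributions. The available triples $(a,k,\tau)$ form an open set that contains some point $(a_0,k_0,\kappa)$.

Let $P(\alpha)=a_0+k_0\alpha-\eta\alpha^2$, and for $t\in[\alpha_0,\alpha_1]$ define

$$
\ell_t(\alpha,x)=P(\alpha)+\eta(\alpha-t)^2=(a_0+\eta t^2)+(k_0-2\eta t)\alpha.
$$

These functions satisfy the hypotheses of Lemma EC.1. For small $\eta,\varepsilon>0$, every function in the resulting family corresponds to an available triple. Lemma EC.2 then gives a regular set whose objective is uniquely maximized over $[p/\alpha_0,Q]$ at the interior point $f(\alpha)$. Concavity extends this to all orders. $\square$

**Proof of Theorem 6.** The function $\Pi(p,\cdot)$ is convex, vanishes at $c\ge p$, and has minus any optimal order as a subgradient. So the orders determine $\Pi$. In turn, $\Pi$ determines $V(p,q)=\inf_{c>0}\{\Pi(p,c)+cq\}$. Observational equivalence therefore amounts to equality of $\Pi$, or of $V$.

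*Step 1: Necessity.* Let $(\mathcal A',\alpha')$ have the same $V$ as the mean-variance model. Since $v-p/(4\alpha')\le h_p^{\alpha'}(v)/p\le v$, the ratio $V(p,q)/p$ converges as $p\downarrow0$, uniformly in $q$, to

$$
S(q)=\inf_{G\in\mathcal A'}\mathbb E_G[\min\{\tilde v,q\}].
$$

The same limit holds for $\mathcal M(\mu,\sigma)$, so the two sets have the same $S$. Letting $c\downarrow0$ in (2) gives $V(p,\infty)=h_p^\alpha(\mu)$. Thus $S(\infty)=\mu$, and

$$
V(p,\infty)/p=\mu-p/(4\alpha)\qquad\text{for }p\le2\alpha\mu.
$$

Put $d=p/(4\alpha')$. Pointwise,

$$
\min\{v,q\}-d\le\min\{h_p^{\alpha'}(v)/p,\,q\}\le\min\{v,q+d\}-d\,\mathbf 1\{v\ge2d\}.
$$

Take expectations and infima over $\mathcal A'$, and let $q\to\infty$. For $p\le2\alpha\mu$, we obtain

$$
\inf_{G\in\mathcal A'}G([2d,\infty))\le\frac{\alpha'}\alpha\le1. \tag{EC.8}
$$

Let $z=(\mu^2+\sigma^2)/(2\mu)$. Applying $\min\{v,z\}\ge v-v^2/(4z)$ on $\mathcal M(\mu,\sigma)$ gives $S(z)\ge\mu/2=\rho z$. Every $G\in\mathcal A'$ therefore satisfies $\rho z\le2d+zG([2d,\infty))$. Letting $p\downarrow0$ in (EC.8) yields $\alpha'/\alpha\ge\rho$.

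*Step 2: Sufficiency.* Let $\alpha'=\theta\alpha$ with $\rho\le\theta\le1$. For $\kappa\in[1-\rho,1)$, with $v_\pm$ evaluated at $\kappa$, put

$$
G_\kappa=\kappa\delta_{v_-}+(1-\kappa)\delta_{v_+},\qquad
G'_\kappa=\kappa(1-\theta)\delta_0+\kappa\theta\,\delta_{v_-/\theta}+(1-\kappa)\delta_{v_+/\theta}.
$$

Each $G_\kappa$ belongs to $\mathcal M(\mu,\sigma)$. Let $\mathcal A'$ be the convex hull of the $G'_\kappa$, and let $V'$ and $\Pi'$ be the values of the model $(\mathcal A',\alpha')$. Write $h=h_p^\alpha$ and $y=pq$. By (7),

$$
\mathbb E_{G'_\kappa}[\min\{h_p^{\alpha'}(\tilde v),y\}]=\kappa\min\{h(v_-),\theta y\}+(1-\kappa)\min\{h(v_+)/\theta,y\}. \tag{EC.9}
$$

If $h(v_-)\le\theta y$, this is at least $\mathbb E_{G_\kappa}[\min\{h(\tilde v),y\}]\ge V(p,q)$. Otherwise it equals $(\kappa\theta+1-\kappa)y\ge\rho y$. We have $\rho y\ge V(p,q)$, because $G_{1-\rho}$ has mass $1-\rho$ at zero. Hence $V'\ge V$ and $\Pi'\ge\Pi$.

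Conversely, (EC.9) is at most $\kappa h(v_-)+(1-\kappa)y$. At a margin $\kappa\ge1-\rho$, this gives $\Pi'\le\kappa h(v_-)=\Pi$. At lower margins, $G'_{1-\rho}$ gives $\Pi'\le0=\Pi$. $\square$

**Proof of Proposition 3.** Put $t=1-1/z$. Let $e(t)$ be the spending and $P(t)$ the optimal value divided by $z$. The function

$$
\phi(s)=\sup_{\boldsymbol x\ge0}\Big\{\inf_F\Big(\mathbb E_F\Big[\sum_ip_i\min\{\tilde v_i,x_i\}\Big]+sC(F)\Big)-(1-t)\sum_ic_ix_i\Big\}
$$

is finite, concave, increasing, and nonnegative, with $\phi(1-t)=P(t)$. As in Step 1 of the proof of Theorem 1, a supergradient $k(t)$ satisfies $0\le k(t)\le zP(t)$, and (3) holds with $e$ in place of $q$.

The proof of Proposition 2 uses only (3), so it applies to $e$. In particular, $b=e+k$ increases from a nonnegative value to at most $B=\sum_iz_np_iq_i(z_n)$. The argument for (EC.6), with $A=B$ and $j=\lceil\log_2n\rceil$, completes the proof. $\square$
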